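# On Lifting Zero-Chain Lower Bounds to All Randomized Algorithms with Exact Gradient and Proximal Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

Most lower bounds for smooth minimization and minimax optimization are proved on a zero chain, for algorithms confined to the coordinates exposed so far. They have been extended to arbitrary randomized algorithms one problem at a time, usually by rebuilding the instance and giving up constants. We prove a general transfer theorem. For finite sums with individual or mean-squared smoothness, convex or not, every chain lower bound whose instances satisfy a growth condition at infinity holds for all randomized algorithms with exact values, gradients, and proximal responses. The query count, the class parameters, and the constant in the bound are all preserved. The proof reduces arbitrary measurable algorithms, with polynomial overhead in dimension, to linear methods with Gaussian perturbations whose indices and coefficients are drawn in advance. This reduction applies to every class closed under orthogonal direct sums. As consequences, the optimized gradient method, Halpern iteration, and Chebyshev iteration are exactly optimal among randomized algorithms. Closure under direct sums cannot be dropped: under mean-absolute smoothness, an adaptive algorithm solves a class of quadratic finite sums with $O(n\log n)$ queries, whereas zero-respecting algorithms need $\Omega(n^{6/5})$.

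**Keywords:** oracle complexity, randomized lower bounds, zero chains, finite-sum optimization, minimax optimization, proximal methods

## 1 Introduction

Empirical risk minimization and its robust variants lead to the problem

$$
\min_p V(p),\qquad V(p)=\max_y \bar f(p,y),\qquad \bar f=\frac1n\sum_{i=1}^n f_i, \tag{1}
$$

where the variable $y$ may be absent. The usual way to bound its oracle complexity from below is to build a chain of coordinates along which each query makes little progress. This argument covers linear-span and zero-respecting algorithms. An arbitrary randomized algorithm can also query points with small components along hidden directions, and exact arithmetic lets it amplify whatever those components reveal.

Known ways of excluding this are specific to the instance. Zhou (2026) proves the rate $\min\{\sqrt n\kappa,n^{3/4}\sqrt\kappa\}L\Delta/\varepsilon^2$ for zero-respecting methods on nonconvex–strongly-concave (NC–SC) sums. Peng, Tang and Jia (2026) obtain it for all randomized algorithms with exact proximal responses, through a new construction with flat edges, gates, and a new stationarity barrier. Their result raises a general question: when does a restricted lower bound already determine the unrestricted complexity?

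We show that chain bounds transfer without loss on the standard classes with Lipschitz gradients, given a growth condition at infinity (Theorem 1). The chain needs no flat zones, and it has to be hard only for index sequences fixed in advance. Behind this lies a fact about algorithms. On any class closed under direct sums, an arbitrary algorithm does no better than a perturbed linear method with predetermined coefficients (Theorem 2 and Corollary 4). Line searches, function values, and adaptive sampling therefore do not improve even the constant in the dimension-free minimax risk.

Why should adaptivity be worthless? Take the direct sum of many independent hard instances and rotate it at random. All that an algorithm with $N$ queries can then learn is a list of $O(N^2)$ inner products and values. Each is an average over the summands, and the coefficients chosen from these averages act on every summand alike.

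Two obstacles stand in the way. An exact average can encode every summand, and random directions let the queries leave the span of the answers. We remove the first by giving the summands random weights, and the second by mixing summands of very different scales. Table 1 compares the resulting theorems with earlier methods.

| Source | Instances | Algorithms | Cost of the transfer |
|---|---|---|---|
| Resisting oracle (Nemirovski and Yudin, 1983; Carmon et al., 2020) | Any zero chain | Deterministic | None |
| Woodworth and Srebro (2016); Carmon et al. (2020); Peng et al. (2026) | Chains built with flat zones | Randomized | Constant factors |
| Chewi et al. (2023) | Linear maps | Randomized | Block Krylov with order $N^2$ products |
| **Theorem 1** | Any dissipative chain with Lipschitz gradients | Randomized, with proximal queries | None |
| **Theorem 2** | Any class closed under direct sums | Randomized, with proximal queries | Perturbed linear methods with $N$ queries |

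*Table 1: Ways of removing restrictions on the algorithm. All of them increase the dimension.*

## 2 Models and Main Results

### 2.1 Exact Oracles, Direct Sums, and Chains

Write $x=(p,y)\in\mathbb R^d$ and $J=\operatorname{diag}(I,-I)$. An *instance* answers a query $(a,x)$, where $a$ is a label, with one number and two vectors $G_a(x),G'_a(x)\in\mathbb R^d$. For a finite sum, the label is $a=(i,\gamma)$ and the answer is

$$
f_i(x),\qquad \nabla f_i(x),\qquad (I+\gamma J\nabla f_i)^{-1}(x).
$$

The case $\gamma=0$ is a gradient query, and $\gamma>0$ is the saddle-proximal query of Peng et al. (2026).

An *algorithm* makes $N\ge1$ queries and outputs a point. Its choices are arbitrary Borel functions of the dimensions, the exact transcript, and a private seed. Labels and instances range over standard Borel spaces, and answers and losses are jointly Borel.

**Direct sums.** Take instances $f^1,\dots,f^m$, positive weights $w_j$ summing to one, and an orthogonal matrix $U=\operatorname{diag}(U_p,U_y)$. Write $X=U(\sqrt{w_j}\,x^j)_{j\le m}$, with primal parts and dual parts grouped separately. The *direct sum* $F$ answers $(a,X)$ with the $w$-average of the numbers answered at the points $x^j$, with $U(\sqrt{w_j}\,G^j_a(x^j))_j$, and likewise for $G'$. For finite sums this is the oracle of

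$$
F_i(X)=\sum_j w_jf^j_i(x^j).
$$

A class is *sum-closed* if it contains all direct sums of its members. A *loss* is a function $\ell(f,x)\in[0,1]$ satisfying

$$
\ell(F,X)\ge\sum_jw_j\,\ell(f^j,x^j). \tag{2}
$$

**Standard classes.** A *standard class* of finite sums is specified by the following data.

1. *Smoothness.* Either every $\nabla f_i$ is $L$-Lipschitz, or $\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(x')\|^2\le L^2\|x-x'\|^2$.
2. *Curvature.* There are finitely many conditions saying that the mean, or every component, is $\alpha$-convex in $p$ or $\alpha$-concave in $y$. Each $\alpha<L$ may have either sign. If $y$ is present, the mean is required to be strongly concave in it.
3. *Start.* There are positive upper bounds on any of $V(0)-\inf V$, $\|\nabla\bar f(0)\|^2$, and $\operatorname{dist}(0,\arg\min V)^2$.
4. *Error.* The error $e(f,x)$ is $\|\nabla V(p)\|^2$, $V(p)-\inf V$, or $\operatorname{dist}(p,\arg\min V)^2$.

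If item 2 makes every component $(-\rho)$-convex in $p$ and $(-\rho)$-concave in $y$, with $\rho\ge0$, then we may allow all proximal parameters with $\gamma\rho<1$.

The inequalities in items 1 and 2 and the quantities in items 3 and 4 average with the weights $w_j$ under direct sums. Hence standard classes are sum-closed, and $\min\{1,e/M\}$ is a loss for every $M>0$.

**Chains.** Order the coordinates, possibly interleaving primal and dual ones, and let $E_k$ be the span of the first $k$. Given a finite sum and labels $(i_t,\gamma_t)_{t\le N}$, set $k_0=0$ and let $k_t$ be the least $k\ge k_{t-1}$ such that

$$
\nabla f_{i_t}(E_{k_{t-1}})\subset E_k\quad\text{if }\gamma_t=0,\qquad
\nabla f_{i_t}(E_k)\subset E_k\quad\text{if }\gamma_t>0.
$$

A finitely supported distribution $\pi$ on instances is a *chain bound of value $v$* if

$$
\mathbb E_{f\sim\pi}\ \inf_{x\in E_{k_N}}e(f,x)\ge v\qquad\text{for every fixed sequence of $N$ allowed labels.} \tag{3}
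$$

An instance is *dissipative* if $\liminf_{\|x\|\to\infty}\langle J\nabla\bar f(x),x\rangle/\|x\|^2>0$.

**Theorem 1 (Lossless lifting of chain bounds).** *Let $\pi$ be a chain bound of value $v$ on dissipative instances of a standard class. If a distance appears in item 3 or 4, assume that their value functions have unique minimizers. For all $\epsilon,\delta>0$, there is a distribution on finite-dimensional instances $F$ of the same class such that the output $\hat X$ of every algorithm with $N$ queries satisfies*

$$
\mathbb P\{e(F,\hat X)>v-\epsilon\}\ge1-\delta .
$$

*In particular, the minimax expected error over all randomized algorithms and all dimensions is at least $v$.*

We prove Theorem 1 in Appendix B from a reduction that needs no regularity of the instances. A *plan* consists of fixed labels $a_1,\dots,a_N$ and fixed coefficients, each of the form $\operatorname{diag}(cI,c'I)$. It computes

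$$
x_t=\sum_{s<t}\bigl(A_{ts}G_{a_s}(x_s)+A'_{ts}G'_{a_s}(x_s)\bigr)+\sum_{s\le t}B_{ts}\xi_s,\qquad t=1,\dots,N+1, \tag{4}
$$

and outputs $x_{N+1}$. The *offsets* $\xi_s$ are independent standard Gaussian vectors. A plan is *offset-free* if all $B_{ts}$ vanish, and it is then an ordinary fixed-step method.

**Theorem 2 (Reduction of arbitrary algorithms to plans).** *Let $\pi$ be any distribution on $d$-dimensional instances of a sum-closed class. Suppose that every plan with $N$ queries has expected loss at least $v$ under $\pi$. For $\epsilon,\delta\in(0,1)$ and*

$$
m\ge CN^6d^2\epsilon^{-4}\delta^{-6},
$$

*where $C$ is universal, there is a random direct sum $F$ of $m$ independent samples from $\pi$ on which every algorithm with $N$ queries satisfies $\mathbb P\{\ell(F,\hat X)>v-\epsilon\}\ge1-\delta$.*

The proof is in Appendix A. The next result, proved in Appendix C, shows that both transfers can fail by a polynomial factor on a rotation-invariant class that is not sum-closed.

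**Theorem 3 (Adaptivity helps under mean-absolute smoothness).** *Consider gradient queries to $f_i(x)=\frac12x^\top H_ix-b^\top x$, where $H_i\succeq I$, the minimizer $x^*$ of the mean has norm at most one, and*

$$
\frac1n\sum_i\|H_iu\|\le\sqrt n\,\|u\|\qquad\text{for all }u.
$$

*In every dimension, an algorithm with $O(n\log n)$ queries achieves $\mathbb E\min\{1,\|\hat x-x^*\|^2\}\le1/16$. Randomized zero-respecting algorithms and randomly drawn plans need $\Omega(n^{6/5})$ queries for this guarantee.*

### 2.2 Comparison with Prior Assumptions

*Regularity.* The usual random-rotation argument needs a robust chain, which is locally independent of small hidden coordinates (Carmon et al., 2020). Condition (3) involves gradients only on the subspaces $E_k$ themselves.

*Growth.* Dissipativity takes the place of the radial compression in earlier constructions. It is automatic for strongly convex–strongly concave means. Section 4 arranges it for a convex chain at no cost, and for an NC–SC chain at the cost of a factor three in $L$.

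*Confidence.* The hard distributions leave an arbitrarily small probability $\delta$ of success. An algorithm with a random stopping time that succeeds with probability $\theta$ therefore makes at least $(\theta-\delta)N$ queries in expectation.

## 3 Technical Overview

### 3.1 Direct Sums with Random Weights

After a Haar rotation, any algorithm can be written in the form (4), with labels and coefficients chosen adaptively from exact weighted averages over the summands (Lemma 7). We must show that this choice cannot overfit the summands.

Random weights add noise proportional to the quantity being averaged, so rescaling that quantity does not defeat them. Deleting one summand changes the law of the observations by an amount controlled by its leverage score. These scores sum to at most the number of observations, however irregular the averaged functions are. The selected plan is therefore almost independent of a typical summand (Lemma 8).

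### 3.2 Mixing Scales

A summand of weight $w$ sees the offsets magnified by $w^{-1/2}$. Using many different weights forces one plan to run with offsets $s\xi$ for many dyadic values of $s$.

We first replace the chain by one that is polynomial in a large cube and quadratic outside it, with the same zero pattern (Lemma 9). A hidden output coordinate is then described by boundedly many algebraic functions of $s$ that vanish at zero. Their degrees do not depend on the coefficients of the plan. At all but boundedly many scales, such a function is negligible or enormous (Lemmas 10 and 11). The chain bound applies in the first case, and dissipativity applies in the second.

## 4 Matching Upper Bounds and Exact Constants

An *oblivious method* draws one of finitely many plans at random and runs it. Let

$$
\mathcal R_N=\sup_{d_p,d_y}\ \inf_{\text{algorithms}}\ \sup_f\ \mathbb E\,\ell(f,\hat x),
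$$

and let $\mathcal R_N^{\rm obl}$ be the same quantity for oblivious methods.

**Corollary 4 (Oblivious methods are minimax optimal).** *Suppose that a sum-closed class is compact and metrizable in each dimension, with $G_a$, $G_a'$, and $\ell$ continuous in $(f,x)$. Then $\mathcal R_N=\mathcal R_N^{\rm obl}$ for every $N$.*

*Proof.* Fix the dimensions. The expected loss is affine in the mixture of plans. It is affine and continuous in the prior, which ranges over a compact convex set. By the minimax theorem of Fan (1953), some prior forces every plan to incur the oblivious minimax value. Theorem 2 gives $\mathcal R_N\ge\mathcal R_N^{\rm obl}$, and the reverse inequality is trivial. ∎

For example, take the NC–SC class of Peng et al. (2026) with the loss $\min\{1,\|\nabla V\|^2/M\}$. Normalize $f_i(0)=0$ and impose any finite bound on $\frac1n\sum_i\|\nabla f_i(0)\|^2$. The resulting class is sum-closed, and it is compact by the Arzelà–Ascoli theorem.

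For affine instances, offsets can be discarded directly.

**Corollary 5 (Linear-span bounds on affine instances).** *Suppose that the vector answers are affine in $x$, and that the error $e\ge0$ is convex in $x$ and averages under direct sums. If $\mathbb E_\pi\min\{M,e\}\ge v$ for every offset-free plan, then every algorithm has $e>v-\epsilon$ with probability at least $1-\delta$ on a random direct sum of samples from $\pi$. Its dimension is polynomial in $N,d,M/\epsilon$, and $1/\delta$.*

*Proof.* A plan outputs $x^0+\zeta$, where $x^0$ is its output with zero offsets and $\zeta$ is symmetric. Convexity gives $e(x^0+\zeta)+e(x^0-\zeta)\ge2e(x^0)$, so

$$
\mathbb E_\zeta\min\{2M,e(x^0+\zeta)\}\ge\min\{M,e(x^0)\}. \tag{5}
$$

Apply Theorem 2 to $\ell=\min\{1,e/(2M)\}$. ∎

Put $\theta_0=1$, $\theta_k=(1+\sqrt{1+4\theta_{k-1}^2})/2$ for $0<k<N$, and $\theta_N=(1+\sqrt{1+8\theta_{N-1}^2})/2$. Let $C_N$ be the Chebyshev polynomial of degree $N$.

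**Corollary 6 (Exact randomized complexities).** *Over all randomized algorithms with $N$ queries and all dimensions, the minimax expected errors are as follows.*

- *(a) For convex $L$-smooth $f$ with a minimizer of norm at most $R$, gradient queries, and error $f(x)-\min f$, the value is $LR^2/(2\theta_N^2)$.*
- *(b) For nonexpansive $T$ with a fixed point of norm at most $R$, evaluations of $T$, and error $\|T(x)-x\|^2$, the value is $4R^2/(N+1)^2$.*
- *(c) For $I\preceq A\preceq\kappa I$ with $\kappa>1$, $\|b\|\le1$, evaluations of $Ax-b$, and error $\|Ax-b\|^2$, the value is $C_N\bigl(\frac{\kappa+1}{\kappa-1}\bigr)^{-2}$.*

*Proof.* These values are guaranteed by the optimized gradient method (Kim and Fessler, 2016), Halpern iteration (Lieder, 2021), and Chebyshev iteration. We lift the known deterministic hard instances.

(a) Drori (2017) constructs a convex $L$-smooth $W$ on $\mathbb R^{N+1}$ with a minimizer of norm at most $R$; see also Drori and Taylor (2022). It satisfies $\nabla W(E_k)\subset E_{k+1}$, and $W-\min W\ge v:=LR^2/(2\theta_N^2)$ on $E_N$. The function $(1-\eta)W+\eta L\|x\|^2/2$ belongs to the class, is strongly convex, and has the same chain property. Its error on $E_N$ is at least $(1-\eta)v-\eta LR^2/2$. Apply Theorem 1 and let $\eta\to0$.

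(b) Following Park and Ryu (2022), let $Ae_k=e_{k+1}$ for $k\le N$ and $Ae_{N+1}=-e_1$. Put $T(x)=Ax+\beta e_1$ with $\beta=2R/\sqrt{N+1}$. The fixed point $\beta\mathbf 1/2$ has norm $R$. Offset-free plans output points of $E_N$, where $\langle\mathbf 1,T(x)-x\rangle=\beta$. Their error is at least $\beta^2/(N+1)$, and Corollary 5 applies.

(c) Let $\lambda_0,\dots,\lambda_N$ be the Chebyshev extremal points of $[1,\kappa]$, with Lagrange polynomials $l_k$. Interpolating the shifted Chebyshev polynomial gives $\tau:=\sum_k|l_k(0)|=C_N(\frac{\kappa+1}{\kappa-1})$. Take $A=\operatorname{diag}(\lambda_k)$ and $b_k^2=|l_k(0)|/\tau$. An offset-free plan has residual $-P(A)b$ with $\deg P\le N$ and $P(0)=1$. Then $1=\sum_kl_k(0)P(\lambda_k)\le\tau\|P(A)b\|$, and Corollary 5 applies. ∎

**The NC–SC chain.** For $\kappa\ge2$ and in its accuracy range, the instance of Zhou (2026, Section 5) has $\|\nabla V\|>4\varepsilon$ until $H$ owned edges have been crossed, where

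$$
nH\asymp\min\{\sqrt n\kappa,n^{3/4}\sqrt\kappa\}L\Delta/\varepsilon^2 .
$$

Its value function satisfies $\langle\nabla V(p),p\rangle\ge0$ outside a ball of some radius $R$. Add $L(\|p\|-R)_+^2$ to every component. This preserves the chain, does not decrease $\|\nabla V\|$, and makes the instance dissipative and $3L$-smooth in mean square.

An edge that component $i$ does not own ends a subspace $E_k$ invariant under $\nabla f_i$. Each owner is conditionally uniform over at least $n-1$ components. A fixed sequence of gradient or proximal labels therefore crosses all $H$ edges with probability at most $\binom{N+H}{H}(n-1)^{-H}$. This is at most $1/2$ when $n\ge12$ and $N\le nH/12$.

Theorem 1 now recovers the accuracy term of Peng et al. (2026) in this range, for all proximal parameters $\gamma<1/L$. It does not recover their polynomial bound on the dimension.

## 5 Related Work

Randomized lower bounds through flat zones and random rotations go back to Woodworth and Srebro (2016) and Carmon et al. (2020). Recent finite-sum minimax examples are due to Peng et al. (2026) and Wu et al. (2026). The preprint arXiv:2612.25554 instead hides directions by adding a random polynomial to a particular convex instance. Direct sums appear in finite-sum lower bounds already in Agarwal and Bottou (2015).

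The closest precedent for Theorem 2 is the block Krylov reduction of Chewi et al. (2023) for matrix–vector queries, and Lemma 7 uses the same conditioning on a Haar rotation. With that reduction, Dereziński, Epperly and Meyer (2026) show that positive definite systems need $(\frac14-o(1))\sqrt\kappa\log(1/\varepsilon)$ products. Corollary 6(c) gives the sharp constant $\frac12$.

Lemma 8 draws on adaptive data analysis (Dwork et al., 2015), particularly the leave-one-out stability and variance-scaled noise of Feldman and Steinke (2018). Here the answers are exact, and the randomness is fixed in the instance before the first query.

Arjevani and Shamir (2016) study oblivious methods as a restricted class. Drori and Taylor (2020) convert guarantees for a subspace-search method into fixed-step methods. Grimmer, Jo and Park (2026) prove optimality results within the deterministic fixed-step class, and arXiv:2612.42935 shows that a coin flip can improve on that class. Corollary 4 is a nonlinear counterpart of the theorem of Bakhvalov (1971) that adaptation does not help in recovering linear functionals on convex symmetric sets.

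## 6 Discussion

On standard classes, a dissipative chain that resists fixed label sequences resists every randomized algorithm, with the same constants. Mean-squared smoothness allows this because it survives direct sums. Theorem 3 shows that the first-moment condition behaves differently.

The results have limits. We do not estimate the dimension in Theorem 1. The methods in Corollary 4 come from a minimax argument and may depend on the dimension. Classes with a fixed Hessian Lipschitz constant are not sum-closed, and we do not treat explicitly given constraint sets.

Two questions remain. Can the offsets be removed from Corollary 4 on all standard classes? Does Theorem 1 hold in polynomial dimension?

## Appendix A. The Reduction to Plans

Symbols introduced in each appendix are local to it.

### A.1 Removing the Rotation

**Lemma 7 (Simulation from inner products).** *Fix an algorithm on a space whose nonempty blocks have dimension at least $3N+1$. There is a randomized Borel procedure that runs (4) on any instance, with independent isotropic Gaussian offsets, and chooses labels and coefficients step by step. It sees only the numbers answered so far and the blockwise inner products among the offsets and the vectors answered so far. Its output has the law of $U^\top\hat X$, where $\hat X$ is the output of the algorithm on the instance rotated by a blockwise Haar matrix $U$.*

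*Proof.* We treat each block separately and sample $U$ lazily. Maintain subspaces $S,S'$ and the restriction $U:S\to S'$. Given the past, $U$ is uniform among the orthogonal extensions of this restriction. Store vectors of $S'$ explicitly, and store vectors of $S$ as linear combinations of offsets and answers.

Suppose that the algorithm queries or outputs $X$, with component $X_\perp$ orthogonal to $S'$. Then $U^\top X_\perp$ is uniform on the sphere of radius $\|X_\perp\|$ in $S^\perp$. We realize it by projecting the next offset onto $S^\perp$ and rescaling.

Suppose that the instance answers with $G$, with component $G_\perp$ orthogonal to $S$. Then $UG_\perp$ is uniform on the sphere of radius $\|G_\perp\|$ in $S'^\perp$. We draw it from private randomness.

In each case we enlarge $S$ and $S'$ by the new pair. Their dimension never exceeds $3N+1$, and all projections and norms on the side of $S$ can be computed from the stated inner products. ∎

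On inconsistent data, we let the procedure use zero coefficients and a default label. It then produces a plan from every possible list of observations.

### A.2 Exact Weighted Sums Do Not Overfit

**Lemma 8.** *Let $Z_1,\dots,Z_m$ be i.i.d. Independently, let $\omega_1,\dots,\omega_m$ be i.i.d. Gamma variables of shape $\nu\ge12$ and scale one. For $s=1,\dots,k$, a real function $\phi_s$ is chosen in a Borel way from $y_1,\dots,y_{s-1}$, and*

$$
y_s=\sum_j\omega_j\phi_s(Z_j).
$$

*Suppose that every possible final function satisfies $|\phi_k|\le1$ and $\mathbb E\phi_k(Z)\ge\beta>0$ for a fresh sample $Z$. If $0<\delta<1$ and $m\ge C\nu^2k^2\beta^{-4}\delta^{-6}$, then $\mathbb P\{y_k\le0\}\le\delta$.*

*Proof. Step 1: adding Gaussian noise to the weights.* Let $g$ be the Gamma density and $g_t=g*N(0,t)$. The moments $\mathbb E\omega^{-r}=1/((\nu-1)\cdots(\nu-r))$ give

$$
\int\frac{(g'')^2}{g}=\frac{2(\nu+2)}{(\nu-2)(\nu-3)(\nu-4)}\le\frac{16}{\nu^2}.
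$$

By Cauchy–Schwarz, the same bound holds for $g_t$. Since $\partial_t\sqrt{g_t}=g_t''/(4\sqrt{g_t})$, we get $\|\sqrt{g_t}-\sqrt g\|_2\le t/\nu$.

Squared Hellinger distance is subadditive over products. Replacing $\omega$ by $\omega+\sigma\Gamma$, with $\Gamma\sim N(0,I_m)$, therefore changes the law of $y$ by at most $\sqrt m\,\sigma^2/\nu$ in total variation. Choose

$$
\sigma^2=\frac{\delta\nu}{2\sqrt m}\le1 .
$$

It remains to prove that $\mathcal E=\{y_k\le0\}$ has probability at most $\delta/2$ for the perturbed weights.

*Step 2: deleting one sample.* Condition on $(Z,\omega)$. Let $P$ be the law of $y$, and let $P_j$ be its law when the $j$th perturbed weight is set to zero. This amounts to fixing $\Gamma_j=-b$, where $b=\omega_j/\sigma$.

Put $\mathbf a_s=(\phi_s(Z_l))_{l\le m}$, and let $\Pi$ project onto the span of $\mathbf a_1,\dots,\mathbf a_k$. Define $h_j=\Pi_{jj}$ and $u=\Pi\Gamma$. Under $P$, both are functions of $y$. The coordinates of $\Gamma$ along successive Gram–Schmidt directions are conditionally standard normal, so

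$$
\sum_jh_j\le k,\qquad \mathbb E_P\|u\|^2\le k. \tag{6}
$$

Under either law, $y_s$ given the past has the Gaussian law it would have if $\mathbf a_1,\dots,\mathbf a_s$ had been fixed in advance. Consider a transcript with $h_j<1$, so that $e_j$ is outside the span of the $\mathbf a_s$. If $\mathbf a_s$ lies in the span of its predecessors, then $y_s$ is the same function of the past under both laws. Otherwise $\mathbf a_s\notin\operatorname{span}(e_j,\mathbf a_1,\dots,\mathbf a_{s-1})$, and both conditional laws are nondegenerate.

Multiplying the conditional density ratios shows that, on $\{h_j<1\}$, the ratio $dP_j/dP$ is the same as for fixed vectors. For fixed vectors, $\Gamma_j$ given $y$ is $N(u_j,1-h_j)$. Bayes' formula gives

$$
\frac{dP_j}{dP}=(1-h_j)^{-1/2}\exp\Bigl(\frac{b^2}2-\frac{(b+u_j)^2}{2(1-h_j)}\Bigr).
$$

When $h_j\le1/2$, it follows that

$$
\Bigl(1-\frac{dP_j}{dP}\Bigr)_+\le\min\{1,\ h_jb^2+2b|u_j|+u_j^2\}\le b\sqrt{h_j}+(2b+1)|u_j| .
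$$

When $h_j>1/2$, we use $1\le2\sqrt{h_j}$. Hence

$$
t_j:=\operatorname{TV}(P,P_j)\le2(1+\omega_j/\sigma)\,\mathbb E_P\bigl[\sqrt{h_j}+|u_j|\bigr]. \tag{7}
$$

*Step 3: averaging.* When the $j$th weight is zero, the transcript is independent of $(Z_j,\omega_j)$. In that experiment, the expectation of $\omega_j\mathbf 1_{\mathcal E}\phi_k(Z_j)$ is at least $\nu\beta$ times the probability of $\mathcal E$. Returning to the experiment with all weights gives

$$
\mathbb E[\omega_j\mathbf 1_{\mathcal E}\phi_k(Z_j)]\ge\nu\beta\,\mathbb P(\mathcal E)-\mathbb E[(2\omega_j+\nu)t_j].
$$

By (6), (7), Cauchy–Schwarz, and $\mathbb E\omega_j^4=O(\nu^4)$, the last terms sum to at most $C_1\nu^2\sqrt{mk}/\sigma$. Also $|\langle\mathbf a_k,\Gamma\rangle|=|\langle\mathbf a_k,u\rangle|\le\sqrt m\|u\|$. Therefore

$$
0\ge\mathbb E[\mathbf 1_{\mathcal E}y_k]\ge m\nu\beta\,\mathbb P(\mathcal E)-C_1\nu^2\sqrt{mk}/\sigma-\sigma\sqrt{mk}.
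$$

Substituting $\sigma$ gives $\mathbb P(\mathcal E)\le C_2\sqrt{\nu k}/(\beta\sqrt\delta\,m^{1/4})\le\delta/2$. ∎

### A.3 Proof of Theorem 2

We may assume $\epsilon\le v$. Put $b=(N+1)d$ and $\nu=6b$. For each $j$, independently draw $f^j\sim\pi$ and $\tau_j>0$ with $\tau_j^2\sim\chi^2_{11b}$. Let $F$ be the direct sum with weights $w_j=\tau_j^2/\sum_l\tau_l^2$ and a blockwise Haar rotation.

For the analysis, draw independent $W^j\sim N(0,I_b)$ and set

$$
\xi^j=W^j/\tau_j,\quad Z_j=(f^j,\xi^j),\quad \omega_j=\tfrac12(\tau_j^2+\|W^j\|^2),\quad c(\xi)=\frac1{1+\|\xi\|^2}.
$$

The norm of a standard Gaussian vector is independent of its direction. Thus $\omega_j$ is Gamma of shape $\nu$ and independent of $Z_j$. Moreover, $\tau_j^2=2\omega_jc(\xi^j)$.

Split $\xi^j$ into $N+1$ vectors $\xi^j_t\in\mathbb R^d$. Given the summands and weights, the vectors $(\sqrt{w_j}\xi_t^j)_j$ are independent isotropic Gaussians. Use them as the offsets in Lemma 7, applied to the unrotated sum, and condition on the private randomness of the procedure.

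By linearity of (4), summand $j$ follows the selected plan on $f^j$ with offsets $\xi^j$. Every observation of the procedure therefore has the form

$$
\sum_jw_j\psi(Z_j)=\frac{\sum_j\omega_jc(\xi^j)\psi(Z_j)}{\sum_j\omega_jc(\xi^j)},
$$

where $\psi$ is determined by earlier observations. The whole run uses $O(N^2)$ sums of the kind in Lemma 8. Append the final function

$$
\phi_k(f,\xi)=c(\xi)\bigl[\ell(f,x_{N+1}(f,\xi))-v+\epsilon\bigr],
$$

where $x_{N+1}$ is the output of the selected plan. It is bounded by one in absolute value.

For a fixed plan and a fresh sample, independence of $\omega$ and $Z$ gives

$$
\mathbb E\phi_k(Z)=\frac{\mathbb E[\tau^2(\ell-v+\epsilon)]}{2\nu}\ge\frac{11}{12}\epsilon .
$$

The inequality holds because, given $\tau$, the run is a plan with coefficients $B_{ts}/\tau$ and standard offsets. Lemma 8 now shows that $\sum_jw_j\ell(f^j,x^j_{N+1})>v-\epsilon$ with probability at least $1-\delta$. Inequality (2) completes the proof. ∎

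## Appendix B. Lifting Chain Bounds

Choose $\lambda\in(0,L)$ larger than all curvature constants $\alpha$ of the class, and put

$$
q(x)=\frac\lambda2\bigl(\|p\|^2-\|y\|^2\bigr).
$$

Items 1 and 2 are equivalent to convex conditions on the tuple of component Hessians, required almost everywhere. They hold *with a margin* if they survive all sufficiently small perturbations of these Hessians, uniformly in $x$. The tuple $(q,\dots,q)$ has a margin.

### B.1 Chains with Two Polynomial Pieces

**Lemma 9.** *Let $f$ be an instance as in Theorem 1, and let $M,\epsilon>0$. There are an instance $\tilde f$ of the same class, a cube $K=[-b,b]^d$, and polynomials $P_i$ such that:*

- *(a) $\tilde f_i$ is $C^2$ and equals $P_i$ on $K$ and $q$ outside $K$, and items 1 and 2 hold with a margin;*
- *(b) if $k\le k'$ and $\nabla f_i(E_k)\subset E_{k'}$, then $\nabla P_i(E_k)\subset E_{k'}$;*
- *(c) $\min\{M,e(\tilde f,x)\}$ and $\min\{M,e(f,x)\}$ differ by at most $\epsilon$ for all $x$.*

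*Proof.* Fix $i$. Let $k(j)$ be the largest $k<j$ such that $\partial_jf_i=0$ on $E_k$, and ignore indices $j$ for which there is none. Let $\mathcal V_i$ be the space of functions whose $j$th partial derivative vanishes on $E_{k(j)}$ for every remaining $j$. It contains $f_i$ and $q$, and it is closed under multiplication by $C^1$ functions that are even in each coordinate. For (b), it suffices to have $P_i\in\mathcal V_i$.

*Cutoff.* Take a smooth $\chi_0:\mathbb R\to[0,1]$ equal to one on $(-\infty,1]$ and zero on $[2,\infty)$. Put

$$
\theta(x)=(1-\eta)\chi_0(\Lambda^{-1}\log\|x\|),\qquad \varphi_i=\theta\,(f_i-q)\in\mathcal V_i .
$$

The derivatives of $\theta$ vanish near the origin. Elsewhere they satisfy $\|\nabla\theta\|=O(1/(\Lambda\|x\|))$ and $\|\nabla^2\theta\|=O(1/(\Lambda\|x\|^2))$. Since $f_i-q$ has a Lipschitz gradient,

$$
\begin{aligned}
\nabla(q+\varphi_i)&=\theta\nabla f_i+(1-\theta)\nabla q+O(\|x\|/\Lambda),\\
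\nabla^2(q+\varphi_i)&=\theta\nabla^2f_i+(1-\theta)\nabla^2q+O(1/\Lambda).
\end{aligned}
$$

The weight $\theta\le1-\eta$ is common to all components. For $\Lambda$ large in terms of $\eta$, items 1 and 2 therefore hold with a margin. The first identity gives

$$
\langle J\nabla(q+\bar\varphi)(x),x\rangle\ge c\|x\|^2\qquad(\|x\|\ge R_1), \tag{8}
$$

with $c,R_1>0$ independent of $\eta$ and of large $\Lambda$.

*Smoothing.* Let $\varphi_i^\sigma$ be the convolution of $\varphi_i$ with a compactly supported product mollifier of width $\sigma_j=\sigma^{3^j}$ in coordinate $j$. Convolution averages the Hessian tuples, so the margin persists.

Let $k=k(j)$. Since $\partial_j\varphi_i$ is Lipschitz and vanishes on $E_k$, mollifying the coordinates after $k$ leaves a function of size $O(\sigma_{k+1})$ on $E_k$. Mollifying the first $k$ coordinates then gives

$$
\bigl\|\partial_j\varphi_i^\sigma|_{E_k}\bigr\|_{C^2}=O(\sigma_{k+1}/\sigma_k^2)=O(\sigma). \tag{9}
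$$

*Polynomial approximation.* Choose $K$ so that the supports of all $\varphi_i^\sigma$ with $\sigma<1$ lie in a compact subset of its interior. Put $B(x)=\prod_j(b^2-x_j^2)^3$ and $\psi=\varphi_i^\sigma/B$, which is smooth on $K$. Since $B$ is even in each coordinate, $\psi$ also satisfies (9).

Take a polynomial $Q$ with $\|Q-\psi\|_{C^3(K)}\le\sigma$. With $\Pi_k$ the projection onto $E_k$, set

$$
\tilde Q(x)=Q(x)-\sum_jx_j\,(\partial_jQ)(\Pi_{k(j)}x).
$$

Then $\|\tilde Q-\psi\|_{C^2(K)}=O(\sigma)$. On $E_{k(l)}$, the term $j=l$ cancels $\partial_lQ$. Another term could contribute to $\partial_l\tilde Q$ only if $j\le k(l)<l\le k(j)<j$, which is impossible. Hence $\tilde Q\in\mathcal V_i$.

Put $P_i=q+B\tilde Q$, and define $\tilde f_i$ as in (a). The cubes in $B$ make $\tilde f_i$ a $C^2$ function. For small $\sigma$, the margin persists, and so does (8) with $c/2$.

*Start and error.* Letting $\eta\to0$, with suitable $\Lambda$ and $\sigma$, gives a sequence $\tilde f\to f$ in $C^1$ on compact sets. Uniform strong concavity gives the same convergence for the value functions. Evaluating (8) at the dual maximizer yields

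$$
\langle\nabla\tilde V(p),p\rangle\ge\tfrac c2\|p\|^2\qquad(\|p\|\ge R_1).
$$

Thus all minimizers lie in one ball, and the errors tend to infinity with $\|p\|$, uniformly along the sequence. The quantities in item 3 therefore converge, and the capped errors converge uniformly. Uniqueness of the minimizer is used here for the distances.

Finally, replace $\tilde f$ by $t^2\tilde f(\cdot/t)$ with suitable $t\to1$. This multiplies the quantities in item 3 by $t^2$, restores their bounds, and preserves the other properties. ∎

### B.2 Offsets Are Negligible or Enormous

A holomorphic function is *$D$-valent* if it takes each value at most $D$ times. We use two classical results.

- *Cartwright's theorem* (Hayman, 1994, Chapter 2). If $\sum_lc_l\zeta^l$ is $D$-valent on the unit disk, its modulus on $|\zeta|\le1/2$ is at most $A_D\max_{l\le D}|c_l|$, where $A_D$ depends only on $D$.
- *Bézout's inequality* (Heintz, 1983). The degrees of the irreducible components of the complex zero set of $r$ polynomials of degree at most $D_0$ sum to at most $D_0^r$.

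**Lemma 10.** *Let $u$ be holomorphic on $|\zeta|<\varrho\le\infty$, and either constant or $D$-valent. Let $0<\eta<R$. All but $C(D,R/\eta)$ of the numbers $s=2^k<\varrho$, $k\in\mathbb Z$, satisfy*

$$
|u(s)|>R\qquad\text{or}\qquad\max_{|\zeta|\le s}|u(\zeta)-u(0)|<\eta .
$$

*Proof.* Assume that $u=\sum_lc_l\zeta^l$ is not constant, and put $m(s)=\max_{1\le l\le D}|c_l|s^l$. Let $\Lambda\ge4$ and $\Lambda s\le\varrho$. Cartwright's theorem for $u(\Lambda s\,\cdot)-c_0$ and Cauchy's estimates give

$$
\sum_{l>D}|c_l|s^l\le2A_D\Lambda^D(2/\Lambda)^{D+1}m(s).
$$

Fix $\Lambda=\Lambda(D)$ so that this is at most $m(s)/4$, and discard the dyadic $s>\varrho/\Lambda$.

Also discard those $s$ for which two nonzero numbers among $|c_l|s^l$, $0\le l\le D$, are within a factor $4D$ of each other. Both discarded sets have size bounded in terms of $D$. For the remaining $s$, one term dominates, so

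$$
|u(s)|\ge m(s)/2,\qquad \max_{|\zeta|\le s}|u(\zeta)-u(0)|\le(D+1)m(s).
$$

Since $m(2s)\ge2m(s)$, only boundedly many dyadic $s$ have $\eta/(D+1)\le m(s)\le2R$. ∎

**Lemma 11.** *Let $\tilde f$ be given by Lemma 9, and let $0<\eta<R$. There is $C_*<\infty$ with the following property for every plan and every realization $\xi$ of its offsets. For all but $C_*$ dyadic numbers $s$, each coordinate after $k_N$ of the output on $\tilde f$ with offsets $s\xi$ has modulus below $\eta$ or above $R$. Here $k_N$ is computed from $f$ and the labels of the plan.*

*Proof.* Throughout, bounded means bounded independently of the plan and of $\xi$, and $E_k$ also denotes its complexification.

*The proximal equation.* If proximal queries are allowed, put

$$
\Phi(z)=\frac{z+\gamma J\nabla P_i(z)}{1+\gamma}.
$$

By the margin and continuity, there are $r,c_0>0$ such that the Hermitian part of $J\nabla^2P_i$ is at least $(c_0-\rho)I$ on the convex set $K'=\{z\in\mathbb C^d:\operatorname{dist}(z,K)<r\}$. Hence, for some $c>0$ and all allowed $\gamma$,

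$$
\operatorname{Re}\langle\Phi(z)-\Phi(z'),z-z'\rangle\ge c\|z-z'\|^2\qquad(z,z'\in K'). \tag{10}
$$

Thus $\Phi$ has a holomorphic inverse, with values in $K'$, on the $cr$-neighborhood of $\Phi(K)$. Also $\|\Phi\|\le R_0$ on $K$, for some $R_0$ independent of $\gamma$.

Suppose that $\nabla P_i(E_k)\subset E_k$ and that $z\in K'$ has $\Phi(z)\in E_k$. Taking $z'=\Pi_kz\in K'$ makes the left side of (10) vanish. Therefore $z\in E_k$.

*Branches.* In a run with offsets $\zeta\xi$, the query $x_t$ is a linear function of $\zeta$ and the earlier answers. The answers $g_t,z_t$ satisfy

$$
g_t=\nabla P(x_t),\qquad z_t+\gamma_tJ\nabla P'(z_t)=x_t,\qquad P,P'\in\{P_{i_t},q\}.
$$

A *branch of length $t$* is a choice of pieces for the first $t$ steps, together with a holomorphic germ at $\zeta=0$ that solves these equations. We require the Jacobian in the unknown vectors to be invertible at $\zeta=0$.

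A branch is determined by its pieces and its value at zero, and that value is an isolated solution of a polynomial system. Bézout's inequality therefore bounds the number of branches. It also places the graph of each branch on an irreducible algebraic curve of bounded degree $D$. A hyperplane either contains this curve or meets it in at most $D$ points. Hence each coordinate of $x_{t+1}(\zeta)$ is constant or $D$-valent on the disk of convergence of the branch.

*Induction.* Call $s$ *$t$-good* if some branch of length $t$ has three properties:

- it is holomorphic near $|\zeta|\le s$;
- it agrees with the actual run at $\zeta=s$;
- all its vectors lie in $E_{k_t}$ at $\zeta=0$.

Every $s$ is $0$-good. We show that all but boundedly many $(t-1)$-good dyadic numbers are $t$-good.

Let $s$ be $(t-1)$-good, so that $x_t(0)\in E_{k_{t-1}}$. Choose the piece $P$ valid at $x_t(s)$ and put $g_t(\zeta)=\nabla P(x_t(\zeta))$. Lemma 9(b) gives $g_t(0)\in E_{k_t}$.

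If $\gamma_t=0$, or if the actual proximal response lies outside $K$, use the piece $q$. It gives $z_t(\zeta)=x_t(\zeta)/(1+\gamma_t\lambda)$.

Otherwise $x_t(s)/(1+\gamma_t)$ lies in $\Phi(K)$ and has norm at most $R_0$. Apply Lemma 10 to every coordinate of $x_t/(1+\gamma_t)$ on every branch. After discarding boundedly many $s$, this vector stays within distance less than $cr$ of $\Phi(K)$ throughout $|\zeta|\le s$. Put

$$
z_t(\zeta)=\Phi^{-1}\bigl(x_t(\zeta)/(1+\gamma_t)\bigr).
$$

This agrees with the run at $s$, and the first part of the proof gives $z_t(0)\in E_{k_t}$. In both cases the Jacobian is block triangular with invertible diagonal blocks, so $s$ is $t$-good.

For $N$-good $s$, the coordinates of $x_{N+1}(\zeta)$ after $k_N$ vanish at zero. A final application of Lemma 10 proves the claim. ∎

### B.3 Proof of Theorem 1

Choose $M>0$ at least as large as $e(f,0)$ for every $f$ in the support of $\pi$, and write $e_M=\min\{M,e\}$. Replace each such $f$ by the instance $\tilde f$ of Lemma 9.

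The error depends only on $p$, is continuous, and tends to infinity with $\|p\|$. Choose $R$ so that $e_M(f,x)=M$ whenever $\|p\|>R$. Choose $\eta<R$ so that moving $p$ by at most $\eta\sqrt d$ changes $e_M(f,\cdot)$ by at most $\epsilon$. Since the support is finite, $R$, $\eta$, and the constant $C_*$ of Lemma 11 can be taken common to all $f$.

At a nonexceptional scale, either some primal coordinate after $k_N$ exceeds $R$ in modulus, or all such coordinates are below $\eta$. In both cases,

$$
e_M(\tilde f,x_{N+1})\ge\inf_{x\in E_{k_N}}e(f,x)-2\epsilon. \tag{11}
$$

Fix an integer $H\ge\max\{1,MC_*/\epsilon\}$. For each $h=1,\dots,H$, take $4^h$ independent samples of $\tilde f$, each with weight $4^{-h}/H$. Let $F^0$ be the unrotated direct sum of all these samples.

A plan run on $F^0$ acts on a summand of level $h$ as the same plan with offsets $2^h\sqrt H\,\xi$, where $\xi$ is standard Gaussian. Each level has total weight $1/H$. By (2), (3), (11), and linearity of expectation, every plan satisfies

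$$
\mathbb E\,e_M(F^0,X_{N+1})\ge v-2\epsilon-MC_*/H\ge v-3\epsilon .
$$

Apply Theorem 2 to the law of $F^0$ and the loss $e_M/M$. It gives a distribution on the same class under which every algorithm has error above $v-4\epsilon$ with probability at least $1-\delta$. Replacing $\epsilon$ by $\epsilon/4$ completes the proof. ∎

## Appendix C. Proof of Theorem 3

Put $\kappa=\sqrt n$ and $H=\frac1n\sum_iH_i$, so that $I\preceq H\preceq\kappa I$.

*Upper bound.* One query at zero gives $b$. Starting from $x=0$, consider the iteration

$$
x^+=x-\eta\Bigl(\frac1n\sum_{i:\,U_i<p_i}\frac{H_ix}{p_i}-b\Bigr),\qquad p_i=\frac{\|H_ix\|}{n\kappa\|x\|},\qquad \eta=\frac1{128\kappa^2}.
$$

The $U_i$ are fresh independent uniform variables on $[0,1]$, and the sum is empty when $x=0$. We have $\sum_ip_i\le1$. The estimate of $Hx$ is unbiased and has variance at most $\kappa^2\|x\|^2$. With $r=\|x-x^*\|$,

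$$
\mathbb E\|x^+-x^*\|^2\le(1-\eta)^2r^2+2\eta^2\kappa^2(r^2+1)\le(1-\eta)r^2+\eta/64 .
$$

After $O(n)$ steps, the expected squared error is at most $1/32$.

To implement the iteration, first draw $l=O(\log n)$ standard Gaussian vectors $\xi_1,\dots,\xi_l$ and obtain all $H_i\xi_j$ with $nl$ queries. The quantities

$$
\hat h_i(x)=2\Bigl(\frac1l\sum_j\langle H_i\xi_j,x\rangle^2\Bigr)^{1/2}
$$

can then be computed without queries. The ideal iterates are independent of the $\xi_j$, and $\langle H_i\xi_j,x\rangle\sim N(0,\|H_ix\|^2)$. Chi-square concentration and a union bound give $\|H_ix\|\le\hat h_i(x)\le3\|H_ix\|$ for all components and all ideal iterates, except with probability $1/64$.

In each step, query only the components with $U_i<\hat h_i(x)/(n\kappa\|x\|)$. On the good event, this reproduces the ideal iteration, and the expected number of queries made on that event is at most three per step. By Markov's inequality, a cap of $O(n)$ such queries adds at most $1/64$ to the failure probability. The expected loss is at most $1/32+2/64=1/16$.

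*Lower bound.* Let $n$ be large and $T=\lfloor(\kappa/4)^{2/5}\rfloor$. As in Zhou (2026) and Peng et al. (2026), assign the edges $d_k=e_k-e_{k+1}$ of a path on $T$ nodes to random owners, here independent and uniform. Put

$$
H_i=I+nT^2\sum_{k\text{ owned by }i}d_kd_k^\top .
$$

Then $\frac1n\sum_i\|H_iu\|\le(1+2\sqrt2\,T^{5/2})\|u\|\le\kappa\|u\|$.

Choose $b$ proportional to $e_1$ so that $\|x^*\|=1$. The coordinates $x^*_k$ are proportional to $\cosh((T-k+\frac12)\theta)$, where $2\cosh\theta=2+T^{-2}$. Since $\theta\le1/T$, they agree within a factor $\cosh1$. With $E=\lceil T/2\rceil$, the coordinates after the first $E$ therefore carry at least $1/8$ of $\|x^*\|^2$.

A zero-respecting algorithm must find $E$ owners in order before it can use those coordinates. Each search ends within $n/8$ queries with conditional probability at most $1/8$. Finishing within $nE/16$ queries requires at least $E/2$ searches this short, which has probability at most $1/4$ by Markov's inequality. With that budget, the expected loss is at least $3/32>1/16$.

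Offset-free plans are zero-respecting, and (5) with $M=1/2$ extends the bound to all plans and their mixtures. Finally, $nE=\Omega(n^{6/5})$. ∎
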